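# Critical Points of Free-form Flows: Shift a Bump to Prove the Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-form flows are generative models that combine maximum likelihood with a reconstruction loss. They rest on a theorem of Draxler et al. (2024): every critical point of the exact loss is a global minimum that recovers the data distribution, and the surrogate used in training adds no critical points with perfect reconstruction. The original proof solves an Euler–Lagrange system using an identity for second derivatives of the encoder. We replace this calculation by one explicit perturbation, which shifts a bump of probability mass in latent space. It shows that the ratio of data density to model density is translation invariant, and hence equal to one. The proof covers the whole theorem, uses only first derivatives, and never differentiates the data density.

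## 1 INTRODUCTION

Normalizing flows learn a distribution by mapping it invertibly to a Gaussian (Tabak and Vanden-Eijnden, 2010; Rezende and Mohamed, 2015). Free-form flows (Draxler et al., 2024) learn the inverse as a separate decoder, whose Jacobian stands in for the inverse encoder Jacobian in the likelihood gradient. The main theorem of that paper says that, on the level of functions, this substitution preserves the solutions.

The difficult part of the theorem is that a critical point reproduces the data density. Draxler et al. obtain this by deriving a differential equation for the encoder and integrating it. They need the divergence of the inverse Jacobian, the gradient of the log-determinant, and an identity connecting the two.

Our proof needs no differential equation. If the model underweights one region relative to another, moving a little mass into that region improves the likelihood. We write down the perturbation that does this. It is a function of the latent code, so the inverse Jacobian cancels by the chain rule and is never differentiated.

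This note makes two contributions:

- We express the derivative of the loss along this perturbation as a finite difference of the density ratio, see Section 3.3.
- We deduce the full theorem for $C^1$ maps and any data density of full support, see Section 4. The original calculation, as written, uses one more derivative of both the encoder and the density.

## 2 RELATED WORK

Free-form flows adapt a gradient estimator of Sorrenson et al. (2024). The theorem considered here is Theorem 4.3 of Draxler et al. (2024), proved in their Appendix A.4. We know of no other proof of the full statement. We keep their outline: vary the decoder, vary the encoder, bound the loss from below, and compare the two losses at an exact inverse. The simplification is in the encoder step, which makes up most of their proof.

One line of work varies a transport map by composing it with a map near the identity. Tabak and Vanden-Eijnden (2010) use this for likelihood ascent. Anderes and Coram (2012, Section 5) and Liu and Wang (2016, Theorem 3.1) identify the resulting derivative with a Stein operator. The first equality in our eq. (7) is this known formula, which we rederive.

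A second line characterizes distributions by Stein identities. Writing the operator as $\operatorname{div}(pu)/p$ comes from the density approach to Stein's method (Stein et al., 2004; Ley and Swan, 2011). Mijoule et al. (2021, Proposition 3.12) prove such a characterization by showing that a $C^1$ density ratio is constant. Integrating a test function to avoid differentiating the unknown goes back to du Bois-Reymond (1879). Our proof combines these classical ideas into a single test direction.

Recent papers study stationary points of stop-gradient objectives for flow maps (Goldstein et al., 2026; Shen et al., 2026), and we use the same notion of variation as Shen et al. Rafae and Landwehr (2026) analyze how the surrogate and reconstruction gradients of free-form flows interact during training.

## 3 METHOD

### 3.1 Free-form Flows

Let $p$ be the standard normal density on $\mathbb R^D$, let $q$ be the data density, and write $\mathbb E$ for the expectation over $x\sim q$. We assume that $q$ has *full support*: every nonempty open set has positive probability.

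The encoder $f$ and decoder $g$ are $C^1$ maps $\mathbb R^D\to\mathbb R^D$ with Jacobians $f'$ and $g'$. *Invertible* means bijective. The inverse is then continuous. This follows from the inverse function theorem when $f'$ is nonsingular, as the original loss presupposes, and from invariance of domain otherwise.

The model density, reconstruction error and reconstruction loss are

$$p_f(x)=p(f(x))\,|\det f'(x)|,\qquad r(x)=g(f(x))-x,\qquad \mathcal L_{\mathrm R}=\mathbb E\|r\|^2 .$$

For $\beta>0$, the exact loss (defined for invertible $f$) and the surrogate loss are

$$\mathcal L^{f^{-1}}=\mathcal D_{\mathrm{KL}}(q\,\|\,p_f)+\beta\mathcal L_{\mathrm R},\tag{1}$$

$$\mathcal L^{g}=\mathbb E\Big[\tfrac12\|f\|^2-\operatorname{tr}\big(f'\,\mathtt{SG}(g'(f))\big)\Big]+\beta\mathcal L_{\mathrm R}.\tag{2}$$

The stop-gradient $\mathtt{SG}$ holds its argument fixed under variations. Up to a constant, the first term of (1) is $\mathbb E[\frac12\|f\|^2-\log|\det f'|]$, which is the form Draxler et al. use in their proof. Writing it as a divergence avoids assuming finite entropy. Equation (2) is their training loss, averaged over the random vector of the trace estimator.

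### 3.2 Variations

We perturb $f$ to $f+th$ and $g$ to $g+tk$, where $h,k\in C^1_c$ are compactly supported $C^1$ vector fields. Since $\log|\det(A+tB)|$ has derivative $\operatorname{tr}(BA^{-1})$ at $t=0$, both losses have variations of the form

$$\delta_g\mathcal L[k]=2\beta\,\mathbb E[\,r\cdot k(f)\,],\tag{3}$$

$$\delta_f\mathcal L[h]=\mathbb E\big[\,f\cdot h-\operatorname{tr}(h'M)+2\beta\,r\cdot g'(f)h\,\big].\tag{4}$$

Here $M=(f')^{-1}$ for the exact loss and $M=g'(f)$ for the surrogate. A *critical point* is a pair $(f,g)$ at which (3) and (4) vanish for all $h,k$.

We evaluate (3) only when $f$ is invertible or $r=0$, and (4) only when $f'$ is nonsingular. The integrands are then continuous and compactly supported, and dominated convergence justifies the differentiation.

If $g=f^{-1}$, the chain rule gives $g'(f)=(f')^{-1}$. Hence

$$g=f^{-1}\quad\Longrightarrow\quad r=0\ \text{ and the two losses have the same variations.}\tag{5}$$

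### 3.3 Shift trick

**Theorem 3.1.** *Let $f$ and $g$ be mutually inverse $C^1$ maps, and let $\rho=(q/p_f)\circ g$. For a scalar function $\psi\in C_c^\infty(\mathbb R^D)$ and $a\in\mathbb R^D$, put*

$$V(z)=a\int_0^1\psi(z-sa)\,\mathrm ds,\qquad h=(V/p)\circ f .$$

*Then $h\in C_c^1$ and, for both losses,*

$$\delta_f\mathcal L[h]=\int\big(\rho(z+a)-\rho(z)\big)\,\psi(z)\,\mathrm dz.\tag{6}$$

The proof is a two-line calculation, see Appendix A.1. To first order, $h$ removes the bump $\psi(\cdot-a)$ from the model density in latent coordinates and adds the bump $\psi$. Equation (6) says that the cost of this move is the difference between the density ratios at the two places.

## 4 THEORY

We now state the main theorem and compare its proof with earlier arguments. The complete proof is in Appendix A.2.

### 4.1 Critical Points

A *minimum* of $\mathcal L^{f^{-1}}$ is a local or global minimizer of finite loss among pairs with invertible encoder.

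**Theorem 4.1** (Draxler et al., 2024)**.** *Let $q$ have full support, let $\beta>0$, and let $f,g$ be $C^1$. If $f$ is invertible and $(f,g)$ is critical for $\mathcal L^{f^{-1}}$, then*

1. *$g=f^{-1}$ everywhere,*
2. *$p_f=q$ almost everywhere, and at every point where $q$ is continuous,*
3. *$(f,g)$ is a global minimum.*

*Moreover,*

4. *every minimum of $\mathcal L^{f^{-1}}$ is critical for both losses,*
5. *if $(f,g)$ is critical for $\mathcal L^g$, and either $\mathcal L_{\mathrm R}$ is minimal or $f$ is invertible, then $g=f^{-1}$ and $(f,g)$ is critical for $\mathcal L^{f^{-1}}$.*

For continuous $q$, statement 2 is equality at every point, as in the original. For general $q$ nothing stronger is possible, since changing $q$ on a null set changes neither loss.

Statement 2 is the substance of the theorem, and for continuous $q$ it can be read off from (6). At a critical point, $\rho(z+a)=\rho(z)$ for all $z$ and $a$. So $q$ is a constant multiple of $p_f$, and both integrate to one.

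### 4.2 Comparison of Proofs

**Euler–Lagrange route.** The original proof takes the divergence of $q\,(f')^{-1}$. It then establishes the Piola-type identity

$$\sum_{i,j}\partial_j\big[(f')^{-1}\big]_{ji}\,f'_{ik}=-\partial_k\log|\det f'|$$

by differentiating $(f')^{-1}f'=I$, applying Jacobi's formula in $x$, and exchanging second derivatives. Finally it integrates the resulting equation for $\nabla\log q$. None of these steps occurs in our proof.

Those steps also need more smoothness than the theorem assumes. Take $D=1$ and $f'=2+W$, where $W$ is continuous, nowhere differentiable and satisfies $|W|\le1$. With $g=f^{-1}$ and $q=p_f$, the pair is a critical point, yet neither $f''$ nor $q'$ exists anywhere.

**Stein route.** One could instead assemble statement 2 from the formula of Liu and Wang and a Stein characterization, which would then carry the difficulty. The characterization of Mijoule et al. cited above assumes a $C^1$ ratio. Our ratio contains $\det f'$, which is only known to be continuous. Characterizations without smoothness are classical, but their usual proofs go through Stein's equation, Fourier uniqueness with a cutoff argument, or mollification of the ratio. The field $V$ reduces this step to the fundamental theorem of calculus.

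## 5 CONCLUSION

The critical point theorem for free-form flows follows from two test directions. A bump added to the decoder forces exact inversion, and a bump of mass shifted by the encoder forces the correct density. The Gaussian enters only through the product rule for $\operatorname{div}(pu)$, so the same proof works for any positive $C^1$ latent density, with $-\log p(f)$ in place of $\frac12\|f\|^2$. Like the original, the result concerns functions and does not exclude critical points created by a network parameterization.

# Supplementary Materials

## A THEORETICAL CLAIMS

Appendix A.1 proves the shift identity, and Appendix A.2 deduces the main theorem.

### A.1 Shift Identity

*Proof of Theorem 3.1.* The field $u=V/p$ is smooth and compactly supported. So $h=u\circ f$ is $C^1$ and is supported in the compact set $g(\operatorname{supp}u)$.

By (5), we have $r=0$ and $h'M=u'(f)f'(f')^{-1}=u'(f)$. Since $\nabla p=-zp$, the product rule gives $\operatorname{div}V=p\,(\operatorname{div}u-z\cdot u)$. The substitution $z=f(x)$ turns $q(x)\,\mathrm dx$ into $\rho(z)p(z)\,\mathrm dz$. In particular $\int\rho p=1$, so $\rho$ is locally integrable. Equation (4) now reads

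$$\delta_f\mathcal L[h]=\mathbb E\big[f\cdot u(f)-(\operatorname{div}u)(f)\big]=-\mathbb E\Big[\frac{\operatorname{div}V}{p}(f)\Big]=-\int\rho\,\operatorname{div}V\,\mathrm dz.\tag{7}$$

By the fundamental theorem of calculus,

$$\operatorname{div}V(z)=\int_0^1a\cdot\nabla\psi(z-sa)\,\mathrm ds=\psi(z)-\psi(z-a).$$

Insert this into (7) and replace $z$ by $z+a$ in the second term. This gives (6). ∎

### A.2 Critical Points

*Proof of Theorem 4.1.*

**1. The decoder inverts the encoder.** Suppose $r(x_0)\ne0$. The set $U=\{x:r(x)\cdot r(x_0)>0\}$ is nonempty and open, and so is $f(U)$. Choose a nonzero smooth bump $\chi\ge0$ with compact support in $f(U)$, and let $k=\chi\,r(x_0)$. Then $r\cdot k(f)$ is nonnegative everywhere and positive on a nonempty open set. So $\delta_g\mathcal L[k]>0$, a contradiction. Hence $g=f^{-1}$. This step used only the invertibility of $f$ and the vanishing of (3).

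**2. The model equals the data.** Fix $a$. The right side of (6) vanishes for every $\psi$, so $\rho(z+a)=\rho(z)$ for almost every $z$. By Fubini's theorem, there is a $z_0$ with $\rho(z_0+a)=\rho(z_0)$ for almost every $a$. Thus $\rho$ is constant almost everywhere, and $\int\rho p=1$ makes the constant one. Therefore

$$\int|q-p_f|\,\mathrm dx=\int|\rho-1|\,p\,\mathrm dz=0.$$

As $p_f$ is continuous, equality also holds at every continuity point of $q$.

**3. The minimum is global.** By statements 1 and 2, the loss (1) is zero at $(f,g)$. For any invertible encoder $\tilde f$, a change of variables on $\{\det\tilde f'\ne0\}$ gives $\int p_{\tilde f}\le1$. So (1) is always nonnegative, by Gibbs' inequality.

**4. Minima are critical.** At a minimum (3) vanishes, so $g=f^{-1}$ by step 1. For $h\in C^1_c$, the field $h\circ g$ lies in $C_c^1$ and is therefore Lipschitz. By the contraction principle,

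$$f+th=(\mathrm{id}+t\,h\circ g)\circ f$$

is invertible for small $|t|$. It is thus an admissible competitor, and (4) vanishes for the exact loss. By (5), the pair is critical for the surrogate too.

**5. There are no additional critical points.** By (5), it suffices to show that $g=f^{-1}$. If $f$ is invertible, this is step 1.

If instead $\mathcal L_{\mathrm R}$ is minimal, it equals zero, its value at $f=g=\mathrm{id}$. Continuity and full support give $g\circ f=\mathrm{id}$, so $f$ is injective and $f'$ is nonsingular. The image of $f$ is open by the inverse function theorem. It is closed because it equals $\{z:f(g(z))=z\}$. Hence it is all of $\mathbb R^D$, and $g=f^{-1}$. ∎
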